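# On the Non-Convergence of Rectified Flow after One Reflow

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflow is meant to make a Rectified Flow (RF) easier to integrate. Bansal, Roy, Rinaldo and Sarkar support this view by bounding the squared Wasserstein error of $T$ Euler steps by $O(\gamma_{2,T}/T^2)$, where $\gamma_{2,T}$ measures curvature. We determine how far this theory extends to the exact second flow (2-RF), for Gaussian mixtures with common covariance $\sigma^2I_d$ and maximum mean separation $D$.

First, for every such mixture, the parameter $\gamma_{2,T}$ of 2-RF is either zero or infinite. Second, no other bound that vanishes with the step size can hold in general, because the sampler itself can fail to converge. For every $d\ge3$ and $\epsilon>0$, we construct an open set of mixtures with $D^2<(16\pi+\epsilon)\sigma^2$ for which the Euler sampler misses a fixed open set on every sufficiently fine grid. The constant $16\pi$ is sharp: below it, the sampler is exact on every grid. Products of these mixtures have total variation error at least $1-e^{-cd}$. For the same targets, the sampler converges at first order before reflow.

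## 1 Introduction

Rectified Flow (Liu et al., 2023) generates samples by integrating an ordinary differential equation (ODE) whose drift averages the velocities of segments joining noise to data. The first flow (1-RF) pairs noise and data independently. Reflow repeats the construction with the pairs produced by that flow. The resulting 2-RF is often nearly straight in experiments (Lee et al., 2024), and one expects additional Euler steps to remove whatever error remains.

Bansal et al. (2024) make the role of straightness quantitative. For a Lipschitz drift estimate, their Theorem 2 bounds the discretization part of the squared Wasserstein error by a multiple of $\gamma_{2,T}/T^2$. For Gaussian mixtures, they prove that $\gamma_{2,T}$ is finite for 1-RF, and that it vanishes for 2-RF when $D^2\le4\sigma^2$. They also observe that its empirical estimate decreases under reflow.

Pham et al. (2026) subsequently found the sharp separation condition for straightness. Their rotation criterion gives a straight flow when $D^2<16\pi\sigma^2$, and they construct non-straight examples showing sharpness. These results leave open what happens to the convergence theory once straightness is lost. Non-straightness alone is harmless, as 1-RF shows. We prove two lower bounds showing that 2-RF behaves differently.

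Our first result is a zero–infinity law (Theorem 1). For every isotropic Gaussian mixture, either 2-RF is exactly straight, or a positive fraction of its trajectories fail to be differentiable. Exact reflow therefore never reduces $\gamma_{2,T}$ to a small positive value.

Our main result is that the Euler sampler for 2-RF can be inconsistent (Theorem 2). This happens with Gaussian noise, a finite Gaussian mixture as target, and no estimation error. In the worst case over mixtures, the sampler passes directly from being exact to not converging, at $D^2=16\pi\sigma^2$. The cause is the envelope of the interpolating segments. The true flow crosses this envelope, while Euler iterates can be trapped on one side of it at every small step size.

Our construction uses an idea of Pham et al. (2026, Section 4.3): rotating antipodal pairs of means are stacked along an axis, and the posterior visits them in turn. We add the trapping mechanism and the analysis of the envelope needed to trigger it. The geometry of folds, and of the birth of a caustic in free transport, is classical (Golubitsky and Guillemin, 1973; Arnold et al., 1982).

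Other known failures concern different settings. Hertrich et al. (2025) show that the prescribed coupling $X_1=-X_0$ is not rectifiable. Zhou (2026) constructs inexact drifts with small estimation error and large Euler error. Xu and Li (2024) show that forward Euler can break down for Wasserstein gradient flows, and Camilli et al. (2019) show that different schemes can select different solutions of a measure differential equation. To our knowledge, inconsistency has not been shown before for an exact drift produced by reflow from independent Gaussian noise.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_k$ for the coordinate vectors, and $\phi$ for the standard Gaussian density. *Smooth convergence* means locally uniform convergence of a function and all its derivatives.

## 2 Preliminaries

Throughout, $\rho_0=N(0,I_d)$, and a *mixture* is a law
$$\rho_1=\sum_{k=1}^K\pi_kN(\mu_k,\sigma^2I_d),\qquad \pi_k>0,\quad\sigma>0,\quad D=\max_{i,j}\|\mu_i-\mu_j\|.$$

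**Rectified flow and its sampler.** Given a coupling $(X_0,X_1)$ of $\rho_0$ and $\rho_1$, let $X_t=(1-t)X_0+tX_1$. The RF equation is
$$\dot Z_t=v_t(Z_t),\qquad v_t(x)=\mathbb E[X_1-X_0\mid X_t=x].\tag{1}$$
A solution is an absolutely continuous curve satisfying (1) for almost every $t$. By the superposition principle, there is always a random solution $\mathcal Z=\{Z_t\}$ with $\mathrm{Law}(Z_t)=\mathrm{Law}(X_t)$ (Ambrosio et al., 2008, Theorem 8.2.1; see Chambolle and Hertrich, 2026). The coupling is *straight* if $v_t(X_t)=X_1-X_0$ almost surely for almost every $t$.

On a grid $0=t_0<\dots<t_T=1$, the Euler sampler is
$$\widehat Y_{i+1}=\widehat Y_i+(t_{i+1}-t_i)\,v_{t_i}(\widehat Y_i),\qquad \widehat Y_0\sim\rho_0.\tag{2}$$
Its output law is $\widehat\rho_1$. The *mesh* of the grid is its largest step.

**The first rectification.** Put $\nu_k=\mu_k/\sigma$ and consider
$$\dot x_r=m(r,x_r),\qquad m(r,x)=\frac{\sum_k\pi_k\nu_k\,e^{r\langle x,\nu_k\rangle-r^2\|\nu_k\|^2/2}}{\sum_k\pi_k\,e^{r\langle x,\nu_k\rangle-r^2\|\nu_k\|^2/2}},\qquad r\in[0,1].\tag{3}$$
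Let $\sigma_t^2=(1-t)^2+t^2\sigma^2$ and $r=\sigma t/\sigma_t$. By Gaussian conditioning, the drift of the independent coupling is $\sigma m+(\dot\sigma_t/\sigma_t)(x-t\sigma m)$, with $m$ evaluated at $(r,x/\sigma_t)$. Hence $Z_t/\sigma_t$ solves (3) in the time $r$.

The 1-RF coupling is therefore $(X_0,F(X_0))$, where $F$ is $\sigma$ times the time-one map of (3). This $F$ is real analytic. It is also *admissible*, by which we mean a smooth diffeomorphism with $F-\sigma\,\mathrm{id}$ bounded.

**The second rectification.** For an admissible $F$, define
$$u(z)=F(z)-z,\qquad H_t(z)=z+tu(z),\qquad \Phi(t,z)=(t,H_t(z)),\qquad \Delta(t,z)=\det\nabla H_t(z).$$
The *line* of $z$ is $\ell_z(t)=\Phi(t,z)$. Since $H_t(z)=(1-t+t\sigma)z+O(1)$, the map $\Phi$ is proper and onto $[0,1]\times\mathbb R^d$. A point $(t,z)$ is *critical* if $\Delta(t,z)=0$, and *regular* otherwise. The *caustic* is the closed set $\Sigma=\Phi(\{\Delta=0\})$.

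Off $\Sigma$, the number of preimages under $\Phi$ is finite and locally constant. Let $\mathcal O$ be the set of points off $\Sigma$ with exactly one preimage. It is a union of components of the complement of $\Sigma$, and it contains the slices $t=0$ and $t=1$.

From now on, $v$ denotes the 2-RF drift, defined everywhere by the coordinatewise limit
$$v_t(x)=\limsup_{\delta\downarrow0}\ \mathbb E\big[u(X_0)\ \big|\ \|H_t(X_0)-x\|_\infty<\delta\big].\tag{4}$$
It satisfies $\|v_t(x)\|\le C(1+\|x\|)$. Off $\Sigma$ it is smooth and equals
$$v_t(x)=\frac{\sum_{z:H_t(z)=x}u(z)\,\phi(z)/|\Delta(t,z)|}{\sum_{z:H_t(z)=x}\phi(z)/|\Delta(t,z)|}.\tag{5}$$

**Folds.** A critical point is a *fold* if $\ker\nabla H_t(z)$ is one-dimensional and the derivative of $\Delta$ along this kernel is nonzero. Near a fold and its image, there are smooth coordinates $(s,\eta)$ and $(y,\eta)$ in which
$$\Phi(s,\eta)=(s^2,\eta)$$
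(Golubitsky and Guillemin, 1973, Chapter III, §4). We call $y$ a *fold coordinate*.

A point with $y<0$ has no preimage near the fold. A point with $y>0$ has two, and their weights in (5) are of order $y^{-1/2}$. The line through the fold is tangent to $\{y=0\}$, because $y\circ\Phi=s^2$ along it.

## 3 Straightness parameters of 2-RF

For the uniform grid, the parameters of Bansal et al. (2024) are
$$\gamma_1(\mathcal Z)=\mathbb E\int_0^1\|\ddot Z_t\|^2dt,\qquad \gamma_{2,T}(\mathcal Z)=\max_i\ T\,\mathbb E\int_{t_{i-1}}^{t_i}\|\ddot Z_t\|^2dt\ \ge\ \gamma_1(\mathcal Z).$$
As usual for such energies, we set both to $+\infty$ unless almost every path belongs to the Sobolev space $W^{2,2}(0,1)$.

**Theorem 1 (Zero–infinity law).** *For every mixture, in every dimension, exactly one of the following holds.*

1. *The 1-RF coupling is straight. For almost every $z$, the only solution of the 2-RF equation starting at $z$ is $t\mapsto H_t(z)$. Thus $\gamma_1=\gamma_{2,T}=0$.*
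2. *The 1-RF coupling is not straight. For a set of initial points of positive measure, no solution of the 2-RF equation is differentiable throughout $(0,1)$. Thus every 2-RF has $\gamma_1=\gamma_{2,T}=\infty$.*

The structure of mixtures enters through the following lemma.

**Lemma 1.** *For every mixture and almost every $z$, all critical points of the form $(t,z)$ are folds.*

**Proof sketch for Theorem 1.** A trajectory follows its line until it meets the caustic. By Lemma 1, it typically arrives transversally at the image of a fold. On the other side, the fold contributes weights to (5) that blow up at the boundary. The drift therefore jumps from a transversal vector to a tangent one. Both proofs are in Appendix A.

A bound in terms of $\gamma_{2,T}$ thus carries information about exact 2-RF only when there is no discretization error. We next ask whether some other argument could give convergence.

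## 4 (When) does the discretized 2-RF converge?

### 4.1 A sharp threshold

**Theorem 2.** *Run the sampler (2) with the exact 2-RF drift.*

*(a) If $D^2<16\pi\sigma^2$, then $\widehat\rho_1=\rho_1$ on every grid.*

*(b) Let $d\ge3$, $\sigma>0$ and $\epsilon>0$. For some $K$, there is a nonempty open set of $K$-tuples of weights and means, all with $D^2<(16\pi+\epsilon)\sigma^2$, with the following property. Each of these mixtures has a nonempty bounded open set $U$ and a number $h_0>0$ such that*
$$\widehat\rho_1(U)=0\quad\text{on every grid of mesh at most }h_0.$$
*In particular, on all these grids,*
$$W_2^2(\widehat\rho_1,\rho_1)\ge\int\operatorname{dist}(x,U^c)^2\,d\rho_1(x)>0.$$

Part (a) follows from the rotation argument of Pham et al. (2026). Part (b) is our main contribution. A single Euler step is always exact, since $z+v_0(z)=F(z)$, and the continuous-time flow also has the correct terminal law. The error in (b) appears on fine grids and persists as the mesh tends to zero.

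The missed set in our three-dimensional example has very small probability. In high dimensions, almost all of the target can be missed.

**Corollary 1.** *Fix $\sigma>0$. There are constants $c,C,h_0>0$ such that every dimension $d\ge3$ has a mixture with the following properties. The 1-RF sampler with $T$ uniform steps has $W_2^2\le Cd/T^2$. On every grid of mesh at most $h_0$, the 2-RF sampler has*
$$W_2^2(\widehat\rho_1,\rho_1)\ge cd,\qquad \mathrm{TV}(\widehat\rho_1,\rho_1)\ge1-e^{-cd}.$$

**Remark 1.** The failure is not caused by the convention (4) on the caustic. For fixed $t$, the drift $v_t$ is smooth on an open set of full measure, and $\det(I+h\nabla v_t(x))$ is a nonzero polynomial in $h$. By Fubini's theorem, for almost every $h$ the Euler step preserves absolute continuity. Hence, for almost every grid, all versions of the conditional expectation give the same output law.

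### 4.2 A sufficient condition for non-convergence

The obstruction is a pair of lines that touch the caustic at the same point from opposite sides.

**Definition 1.** An admissible map has a *graze* if there is a point $p=\Phi(t_*,z_*)=\Phi(t_*,z_*')$ satisfying the following conditions.

- **(G1)** These are the only preimages of $p$. The first is regular and the second is a fold.
- **(G2)** For a fold coordinate $y$, the function $y\circ\ell_{z_*}$ has a nondegenerate local maximum at $t_*$, and $y\circ\ell_{z_*'}$ has a nondegenerate local minimum there.
- **(G3)** The line $\ell_{z_*}$ meets $\Sigma$ only at $p$.

The second condition in (G2) says that $\partial_t$ is transversal to the critical set at the fold.

**Proposition 1.** *If $F$ has a graze, there are a nonempty bounded open set $U$ and $h_0>0$ such that no Euler trajectory of mesh at most $h_0$ ends in $U$.*

**Proof sketch.** Near $p$, on the side $y\ge0$, the drift is close to the velocity of $\ell_{z_*'}$. An Euler step of length $h$ changes $y$ into
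$$y+o(1)\,h\sqrt y+(c+o(1))h^2,\qquad c>0.$$
The middle term carries true trajectories out through $\{y=0\}$. The last term is the error from following a tangent to a curved surface. The sum is always positive, so Euler iterates cannot leave. The lines emerging from this part of the caustic receive no mass. See Appendix B.1.

### 4.3 Gaussian mixtures with a graze

**Proposition 2.** *For all $d\ge3$, $\sigma>0$ and $\epsilon>0$, there is a mixture with $D^2<(16\pi+\epsilon)\sigma^2$ whose 1-RF map has a graze.*

**Proof sketch.** We build a planar flow that turns one tangent vector at the origin through exactly the angle $\pi$. Slightly more rotation creates a small caustic, which is described after rescaling by a cubic. The cubic model has a graze once a reflection symmetry is broken. We then realize the planar flow approximately inside the 1-RF of a three-dimensional mixture. Appendices B.2–B.5 give the proof.

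## 5 Conclusion

For isotropic Gaussian mixtures, exact reflow either makes the curvature parameters vanish or makes them infinite. Arbitrarily close to the straightness threshold, it can also turn a convergent sampler into an inconsistent one.

These statements concern the population drift that training aims to recover. A fixed Lipschitz network has its own convergent Euler scheme, so there is no conflict with the finite curvature estimates reported for learned drifts. Our constants come from compactness arguments, and we make no claim about the size of the effect on real data.

**Open problem.** Theorem 1 covers every mixture, whereas Theorem 2(b) covers an open set. Is the Euler sampler inconsistent for almost every mixture whose 1-RF coupling is not straight? Our proof also leaves open the cases of planar mixtures and of higher-order solvers.

# Appendix

## A Proofs for the zero–infinity law

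### A.1 Proof of Lemma 1

Translating all means adds a constant to $F$, and rotating them conjugates $F$ by that rotation. If the means lie in a proper linear subspace, then $F$ is the product of a lower-dimensional 1-RF map and $\sigma\,\mathrm{id}$. Such a product preserves folds. If all means coincide, there are no critical points. We may therefore assume that the polytope $P=\mathrm{conv}\{\nu_i\}$ has dimension $d$.

**Reduction to one point.** Put $g=F/\sigma-\mathrm{id}$ and $M=\nabla g$, and define
$$\chi_z(\lambda)=\det(\lambda I-M(z)),\qquad \psi_z(\lambda)=\operatorname{adj}(\lambda I-M(z))^\top\nabla_z\chi_z(\lambda).$$
At a real eigenvalue $\lambda$, we have $\psi_z(\lambda)\ne0$ exactly when the eigenspace is one-dimensional and the $z$-derivative of $\chi_z(\lambda)$ along it is nonzero. This is the fold condition, since $\nabla H_t=-t\sigma(\lambda I-M)$ for $\lambda=-(1-t+t\sigma)/(t\sigma)$.

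It suffices to find one point $z^0$ at which $M$ has $d$ distinct real eigenvalues, all with $\psi_{z^0}(\lambda)\neq0$. Indeed, choose a vector $a$ such that $\langle a,\psi_{z^0}(\lambda)\rangle\ne0$ at each of them. Evaluate the scalar polynomial $\langle a,\psi_z(\cdot)\rangle$ at the matrix $M(z)$ and take the determinant. The result is
$$\prod_{i=1}^d\langle a,\psi_z(\lambda_i(z))\rangle,$$
where the product runs over all complex eigenvalues. It is analytic in $z$ and nonzero at $z^0$, so it is nonzero almost everywhere. Wherever it is nonzero, all critical points $(t,z)$ are folds.

**Asymptotics along a flag.** Choose faces $P_0\subset\dots\subset P_d=P$ with $\dim P_k=k$. Translate so that $P_0=\{0\}$. Choose orthonormal coordinates in which $P_k$ spans $\mathrm{span}(e_1,\dots,e_k)$ and lies in $\{x_k\ge0\}$. Say that $\nu_i$ has *level* $k$ if it belongs to $P_k\setminus P_{k-1}$. Its $k$th coordinate is then positive, and its later coordinates vanish.

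Let $\Lambda=\operatorname{diag}(R,R^2,\dots,R^d)$ with $R$ large, and write $x=-\Lambda\xi$ for $\xi\in[1/2,2]^d$. A mean of level $k\geq1$ has $\langle x,\nu_i\rangle\le-cR^k$. Comparison with the mean $0$ shows that its normalized weight in (3) is at most $Ce^{-crR^k}$.

Set $\widetilde m(r,\xi)=m(r,-\Lambda\xi)$. The derivative $\partial_{j_1}\cdots\partial_{j_n}\widetilde m_k$ equals $\prod_i(-rR^{j_i})$ times the joint cumulant of coordinates $k,j_1,\dots,j_n$ under these weights. Let $l$ be the largest of these indices. Every term of the cumulant contains a moment involving coordinate $l$, which vanishes below level $l$. The cumulant is therefore $O(e^{-crR^l})$, and
$$|\partial_\xi^\alpha\widetilde m_k(r,\xi)|\le C_\alpha e^{-crR^k/2}\quad\text{for every multi-index }\alpha.\tag{6}$$

In these variables, (3) reads $\dot\xi_r=-\Lambda^{-1}\widetilde m(r,\xi_r)$. By (6), its flow converges smoothly to the identity near $\mathbf 1=(1,\dots,1)$, uniformly in $r$. Consequently
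$$\Gamma_k(\xi):=R^kg_k(-\Lambda\xi)=\int_0^{R^k}\widetilde m_k\big(sR^{-k},\xi_{sR^{-k}}\big)\,ds$$
has derivatives of each order bounded uniformly in $R$.

For fixed $s>0$, the weights in the integrand converge to weights proportional to $\pi_ie^{-s\xi_k\nu_{ik}}\mathbf 1\{\nu_i\in P_k\}$. Dominated convergence gives
$$\Gamma_k(\xi)\to-\frac1{\xi_k}\int_0^\infty\partial_s\log\sum_{\nu_i\in P_k}\pi_ie^{-s\xi_k\nu_{ik}}\,ds=\frac{c_k}{\xi_k},\qquad c_k=\log\frac{\sum_{\nu_i\in P_k}\pi_i}{\sum_{\nu_i\in P_{k-1}}\pi_i}>0.$$
The derivative bounds make this convergence smooth. Thus
$$\Lambda M(-\Lambda\xi)\Lambda=-\nabla\Gamma(\xi)\ \longrightarrow\ \operatorname{diag}(c_1/\xi_1^2,\dots,c_d/\xi_d^2)\quad\text{smoothly near }\mathbf 1.$$

**The eigenvalues.** Fix $k$ and put $\lambda=R^{-2k}\kappa$. In $\Lambda(\lambda I-M)\Lambda$, divide row $j$ by $R^{2(j-k)}$ for each $j>k$. The resulting matrix $N_R(\kappa,\xi)$ converges smoothly to
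$$\operatorname{diag}\big(-c_1/\xi_1^2,\ \dots,\ -c_{k-1}/\xi_{k-1}^2,\ \ \kappa-c_k/\xi_k^2,\ \ \kappa,\ \dots,\ \kappa\big).$$
At $(c_k,\mathbf 1)$, the limit has kernel $\mathbb Re_k$, and its determinant has nonzero derivatives in both $\kappa$ and $\xi_k$. Hence, for large $R$, there is a real $\kappa_R\to c_k$ such that $N_R(\kappa_R,\mathbf 1)$ has a one-dimensional kernel $\mathbb Rw$, along which the $\xi$-derivative of $\det N_R$ is nonzero.

The corresponding eigenvector of $M$ is $\Lambda w$, and the direction $w$ in $\xi$ is the direction $-\Lambda w$ in $z$. So at $z^0=-\Lambda\mathbf 1$, the eigenvalue $R^{-2k}\kappa_R$ satisfies $\psi_{z^0}\ne0$. For large $R$, the values $k=1,\dots,d$ give $d$ distinct eigenvalues. ∎

### A.2 Proof of Theorem 1

**Discarding exceptional lines.** The critical points that are not folds form a real analytic set. Such a set is a countable union of smooth manifolds (Bierstone and Milman, 1988). By Lemma 1, its projection to the $z$ variable is null. The fibers of this projection are finite, because $\Delta(\cdot,z)$ is a polynomial equal to $1$ at $t=0$. By the constant rank theorem, each of the manifolds has dimension at most $d-1$.

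Cover the set of folds by countably many patches whose images $\Sigma_j$ are embedded hypersurfaces of $\mathbb R^{d+1}$. Let $\mathcal E$ consist of the images of non-fold critical points, together with the points where two of the $\Sigma_j$ meet with different tangent planes. Then $\mathcal E$ has zero $d$-dimensional Hausdorff measure.

Almost every $z$ has the following properties.

1. Every critical point $(t,z)$ is a fold.
2. If $(t,z)$ is regular, then $\ell_z(t)\notin\mathcal E$.
3. If $(t,z)$ is regular and $\ell_z(t)\in\Sigma_j$, then the line is transversal to $\Sigma_j$ there.

Property 1 is Lemma 1. For property 2, pull $\mathcal E$ back by the local diffeomorphism $\Phi$ and project to $z$. Both operations preserve zero $d$-dimensional measure. For property 3, apply Sard's theorem to the projection of the regular part of $\Phi^{-1}(\Sigma_j)$.

**The first contact.** Fix such a $z$, and suppose that its line meets $\Sigma$. Let $\beta\in(0,1)$ be the first contact time and put $p=\ell_z(\beta)$. Before time $\beta$, the line lies in $\mathcal O$, where $v$ is smooth. Every solution from $z$ therefore follows the line up to time $\beta$.

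The point $(\beta,z)$ is regular. Otherwise it would be a fold, and no point near a fold has its image in $\mathcal O$. No other preimage of $p$ is regular, since all points near $p$ would then have at least two preimages.

By property 2, the other preimages are folds. There is at least one because $p\in\Sigma$. There are finitely many because they are isolated in a compact fiber. Let $y_1,\dots,y_n$ be their fold coordinates. By property 2, the surfaces $\{y_j=0\}$ have a common tangent plane $\Pi$ at $p$. Just before time $\beta$, each $y_j$ is negative along $\ell_z$. Property 3 then gives
$$\langle\nabla y_j(p),(1,u(z))\rangle>0\quad\text{for every }j.\tag{7}$$

Suppose that a solution $Z$ from $z$ is differentiable at $\beta$. Then $\dot Z_\beta=u(z)$. By (7), all $y_j(t,Z_t)$ are positive just after $\beta$, so (5) applies there. As $t\downarrow\beta$, the weights of the preimages near the folds tend to infinity, while the one remaining weight stays bounded. The lines through the folds are tangent to $\Pi$, so
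$$\langle\nabla y_1(p),(1,v_t(Z_t))\rangle\to0.$$
Averaging (1) over $[\beta,t]$ gives $\langle\nabla y_1(p),(1,\dot Z_\beta)\rangle=0$, contradicting (7). Thus, for almost every $z$ whose line meets $\Sigma$, no solution from $z$ is differentiable throughout $(0,1)$.

**The dichotomy.** If almost every line misses $\Sigma$, then almost every line stays in $\mathcal O$, and alternative 1 holds. Otherwise, a set of initial points of positive measure admits no differentiable solution. The coupling cannot then be straight, since straightness makes almost every line a solution. Finally, paths in $W^{2,2}(0,1)$ are continuously differentiable, so both parameters are infinite. ∎

## B Proofs for non-convergence of the sampler

### B.1 Proof of Proposition 1

Write $V=(1,v)$ for the space-time drift. By (G1) and properness, a point near $p$ has one preimage near $(t_*,z_*)$, and all its other preimages lie near the fold. Thus $\mathcal O=\{y<0\}$ near $p$.

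**Euler steps cannot leave.** Near the fold, write $\phi(z)\,dt\,dz=f(s,\eta)\,ds\,d\eta$, and let $a=\partial_ts$ with $z$ held fixed. The regular sheet pushes the same measure forward to $f_0\,dy\,d\eta$. Let $b$ be the derivative of $y$ along the lines of that sheet. These functions are smooth, $f$ and $f_0$ are positive, and $b(p)=0$ by (G2).

At a point $q$ with $y=s^2$ and $s>0$, the three weights in (5) are proportional to
$$f_0,\qquad \frac{f(s,\eta)}{2s},\qquad \frac{f(-s,\eta)}{2s}.$$
The derivatives of $y$ along the corresponding lines are $b$, $2sa(s,\eta)$ and $-2sa(-s,\eta)$. Hence, as $q\to p$,
$$\langle\nabla y,V\rangle=2s\,\frac{f_0b+(fa)(s,\eta)-(fa)(-s,\eta)}{2sf_0+f(s,\eta)+f(-s,\eta)}=s\cdot o(1),\qquad V(q)\to V_*:=(1,u(z_*')).\tag{8}$$

The conclusions in (8) also hold when $s=0$. In (4), the regular sheet then has probability $O(\delta^d)$. The folded sheet has probability at least $c\delta^{d-1/2}$, since it contains a box with side $c\sqrt\delta$ along the kernel and $c\delta$ in the other directions. So $V$ is the velocity of the line through the fold, which is tangent to $\{y=0\}$.

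By (G2), $c_*:=\frac12\nabla^2y(p)[V_*,V_*]$ is positive. For $y(q)=s^2\ge0$, Taylor's formula gives
$$y(q+hV(q))=s^2+hs\cdot o(1)+h^2(c_*+o(1))\ge\tfrac12(s^2+c_*h^2)>0$$
when $q$ is close to $p$ and $h>0$ is small. There are therefore an open neighborhood $N$ of $p$ and $h_1>0$ such that
$$q\in N\setminus\mathcal O,\quad 0<h\le h_1\quad\Longrightarrow\quad q+hV(q)\notin\mathcal O.\tag{9}$$

**The missed set.** By (G2), the line $\ell_{z_*}$ lies in $\mathcal O$ just after $t_*$, and by (G3) it stays there. At the regular point $(t_*,z_*)$, the function $y\circ\Phi$ has nonzero gradient and zero time derivative. It therefore takes positive values at points $(t_*,z)$ arbitrarily close by. Choose a small closed ball $B$ around such a $z$, and $\theta>0$, so that
$$\Phi([t_*,1]\times B)\subset N\cup\mathcal O,\qquad \Phi([t_*,t_*+\theta]\times B)\cap\mathcal O=\emptyset.\tag{10}$$
Set $U=F(\operatorname{int}B)$.

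Suppose that an Euler trajectory $q_i=(t_i,\widehat Y_i)$ ends at $(1,F(z))$ with $z\in B$. We claim that, for a sufficiently small mesh,
$$q_i=\ell_z(t_i)\in\mathcal O\quad\text{whenever }t_i\ge t_*.$$
This holds for $i=T$. Assume it for $i+1$. The linear growth of $v$ gives $\|q_i-q_{i+1}\|\le C(t_{i+1}-t_i)$, uniformly over $z\in B$. The first set in (10) is compact and $N\cup\mathcal O$ is relatively open, so $q_i\in N\cup\mathcal O$. By (9), $q_i\in\mathcal O$.

The step from $q_i$ therefore follows the unique line through $q_i$. This line contains $q_{i+1}\in\mathcal O$, so it is $\ell_z$. The claim follows by backward induction.

If the mesh is also less than $\theta$, some grid point lies in $[t_*,t_*+\theta]$. The claim then contradicts (10). ∎

### B.2 Stability of grazes

For admissible maps, write $F_n\to F$ if the convergence is smooth and $\sup_n\|F_n-\sigma\,\mathrm{id}\|_\infty<\infty$. Preimages of a bounded set under the maps $\Phi_n$ are then uniformly bounded. In particular, every limit of points of the caustics $\Sigma_n$ lies in $\Sigma$.

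We use the following consequence of Grönwall's inequality and dominated convergence. Suppose that vector fields $m_n(r,x)$ and their $x$-derivatives of each order are bounded uniformly in $n,r,x$, and that $m_n(r,\cdot)$ converges pointwise for almost every $r$. Then their time-one maps, multiplied by $\sigma$, converge in the above sense to that of the limit field. For fields of the form (3), these bounds depend only on $\max_k\|\nu_k\|$, since the derivatives are cumulants.

**Lemma 2.** *Suppose that $F$ has a graze. Then so do $F(\cdot+a)+b$ for all vectors $a,b$, and the product $F\times\sigma\,\mathrm{id}$. If $F_n\to F$, then $F_n$ has a graze for all large $n$.*

*Proof.* Translations change $H_t(z)$ into $H_t(z+a)-(1-t)a+tb$. The product appends coordinates $(1-t+t\sigma)z'$. Both operations preserve (G1)–(G3).

For the last statement, choose $d$ target coordinates $\eta$ whose pullbacks have independent differentials at the fold. Complete them by a source coordinate $w$ and a target coordinate $x_1$. Then $\Phi_n=(\varphi_n(w,\eta),\eta)$, with $\varphi_n\to\varphi$ smoothly and $\varphi_w=0\ne\varphi_{ww}$ at the fold. The implicit function theorem gives nearby folds $w=w_n(\eta)$, with smoothly convergent fold coordinates
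$$y_n=\pm\big(x_1-\varphi_n(w_n(\eta),\eta)\big).$$
Transversality of $\partial_t$ to the critical set persists.

For $z$ near $z_*$, the function $t\mapsto y_n(\Phi_n(t,z))$ is strictly concave on a fixed interval around $t_*$, with a nondegenerate interior maximum $M_n(z)$. The limit of $M_n$ vanishes at $z_*$ and has nonzero gradient there. So $M_n(z_n)=0$ for some $z_n\to z_*$, which gives (G2).

For large $n$, all preimages of points in a small fixed neighborhood of $p$ lie near the two original preimages. This gives (G1), and shows that $\Sigma_n=\{y_n=0\}$ in that neighborhood. Strict concavity gives (G3) there. Outside the neighborhood, (G3) persists because limits of points of $\Sigma_n$ lie in $\Sigma$. ∎

### B.3 The birth of a graze

**Lemma 3.** *Let $F_\lambda\to F_0$ as $\lambda\downarrow0$ be admissible maps of $\mathbb R^2$, and let $q_\circ=(t_\circ,0)$. Suppose that $F_0$ satisfies:*

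- **(B1)** *$\Delta(q_\circ)=0$, $\nabla\Delta(q_\circ)=0$, and $\nabla^2\Delta(q_\circ)$ is positive definite, with derivatives taken in $(t,z)$.*
- **(B2)** *$\ker\nabla H_{t_\circ}(0)=\mathbb Re_1$ and $\partial_t\partial_{z_1}\Delta(q_\circ)\ne0$.*
- **(B3)** *No other line meets $\ell_0$, and $\Delta(t,0)>0$ for $t\ne t_\circ$.*

*Suppose also that $\min_t\Delta_\lambda(t,0)<0$ for small $\lambda>0$. Then $F_\lambda$ has a graze for all small $\lambda>0$.*

*Proof.* **Rescaling.** Choose linear target coordinates $(x_1,x_2)$ such that $\partial_{z_2}(x_2\circ H_{t_\circ})(0)\neq0$. In the source, use $w=z_1$ and $\eta=(t,x_2\circ H_t)$. On a fixed small coordinate box around $q_\circ$,
$$\Phi_\lambda=(\varphi_\lambda(w,\eta),\eta).$$
After choosing the sign of $x_1$, the function $\partial_w\varphi_\lambda$ is $\Delta_\lambda$ times a positive smooth function.

Let $Q$ be half the Hessian of $\partial_w\varphi_0$ at $q_\circ$. As a form on tangent vectors, it is a positive multiple of $\nabla^2\Delta(q_\circ)$. By completing the square, we may assume $Q=w^2+\|\eta\|^2$. This only requires rescaling $w$ and $x_1$, adding a linear function of $\eta$ to $w$, and changing $\eta$ linearly.

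For small $\lambda>0$, the function $\partial_w\varphi_\lambda$ has a unique minimum in the box. The hypotheses make its value $-\delta^2<0$, where $\delta\downarrow0$ as $\lambda\downarrow0$. Center the coordinates at this minimum, replace $x_1$ by $\delta^{-3}(x_1-\varphi_\lambda(0,\eta))$, and divide $w$ and $\eta$ by $\delta$. By Taylor's formula, $\Phi_\lambda$ converges smoothly to
$$\Psi(w,\eta)=\big(w^3/3-(1-\|\eta\|^2)w,\ \eta\big).$$

The vector field $\delta\,\partial_t$, taken with $z$ fixed, converges smoothly to a constant vector $(\alpha,e)$. At $q_\circ$, the vector $\partial_w$ spans the kernel of $d\Phi_0$, so it is parallel to $\partial_{z_1}$. It follows that $e\neq0$. By (B2), also $\alpha=Q(\partial_t,\partial_w)\ne0$.

**The cubic model.** The critical set of $\Psi$ is the unit sphere. For $\|\eta\|\le1$, put $\kappa=\sqrt{1-\|\eta\|^2}$. The identity
$$\frac{w^3}3-\kappa^2w+\frac23\kappa^3=\frac13(w-\kappa)^2(w+2\kappa)\tag{11}$$
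and its reflection in $w$ show that the preimage of the critical values is the union of this sphere and the ellipsoid $w^2/4+\|\eta\|^2=1$.

The intermediate value theorem, applied on the diameter parallel to $e$, gives $\eta$ with $\|\eta\|<1$ and $\langle\eta,e\rangle=\alpha\kappa/2$. Put
$$q=(-2\kappa,\eta),\qquad q'=(\kappa,\eta).$$
By (11), these are the only preimages of their common image. The point $q$ is regular, $q'$ is a fold, and (11) is the pullback of a fold coordinate.

Near $q$, expression (11) is a positive smooth multiple of $1-w^2/4-\|\eta\|^2$. The derivative of the latter along $(\alpha,e)$ at $q$ is $\alpha\kappa-2\langle\eta,e\rangle=0$. Thus (11) has a nondegenerate maximum along this direction, and the line $q+\mathbb R(\alpha,e)$ meets the solid ellipsoid only at $q$. At $q'$, the derivative of $w^2+\|\eta\|^2$ along $(\alpha,e)$ is $3\alpha\kappa\ne0$. The model therefore satisfies (G1)–(G3).

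**Return to $F_\lambda$.** The local argument in Lemma 2 uses only smooth convergence of the map and of the vector field whose integral curves give the lines. It yields points converging to $q,q'$ that satisfy (G2), and that satisfy (G1) and (G3) within any fixed bounded region of the rescaled coordinates. It remains to exclude other preimages and contacts.

If the original box is small enough, then throughout it we have, in rescaled coordinates,
$$\partial_w\varphi_\lambda\ge\tfrac12(w^2+\|\eta\|^2)-1.$$
Critical points in the box therefore stay in a bounded rescaled region. Integrating in $w$ shows that the same holds for points of the box sharing an image with a critical point.

By (B3), for small $\lambda$ all preimages of a fixed small neighborhood of $\Phi_0(q_\circ)$ lie in the box. Outside that neighborhood, $\ell_0$ misses the caustic of $F_0$. The chosen lines converge to $\ell_0$, so they miss the caustic of $F_\lambda$ there. This proves (G1) and (G3) globally. ∎

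### B.4 A planar family

We will use the following observation. If $\dot x=Bx$, where $B$ is symmetric and $0\preceq B\preceq bI$, then
$$\text{the direction of }x\text{ turns with speed at most }b/2.\tag{12}$$
Indeed, subtracting $bI/2$ from $B$ does not affect the direction.

For small $\tau\ge0$ and $\Theta$ near $\pi$, set
$$A^2=\frac{4\Theta}{1-\tau^2},\qquad \theta(r)=\frac{A^2(r^2-\tau^2)}4,\qquad n_r=\big(\cos(\theta(r)+\tfrac\pi4),\ \sin(\theta(r)+\tfrac\pi4)\big).$$
For a number $b\in(0,1]$ chosen below, consider
$$\dot x=\begin{cases}\big(\tanh(rx_1+1),\ b\tanh(rbx_2)\big),&0\le r<\tau,\\[2pt] A\,n_r\tanh\big(rA\langle n_r,x\rangle\big),&\tau\le r\le1.\end{cases}\tag{13}$$
Let $S$ and $\Omega$ be the flow maps of the first and second stages. The map $\Omega$ is odd. The first stage breaks this symmetry so that (B2) can hold. Put
$$z^\tau=S^{-1}(0),\qquad F_{\tau,\Theta}(z)=\sigma\,\Omega(S(z+z^\tau)).$$

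**Lemma 4.** *For every small $\tau>0$, one can choose $b$ so that $F_{\tau,\Theta}$ has a graze for all $\Theta>\pi$ sufficiently close to $\pi$.*

*Proof.* We verify the hypotheses of Lemma 3 with $\lambda=\Theta-\pi$.

**The first stage.** We have $S(z)=(S_1(z_1),S_2(z_2))$. Along the trajectory from $z^\tau$ to $0$, the first coordinate satisfies $|x_{r,1}|\le\tau$. Hence, at $z_1^\tau$,
$$\log S_1'=\int_0^\tau r\tanh'(rx_{r,1}+1)\,dr\in(0,\tau^2/2],$$
$$\beta:=\frac{S_1''}{S_1'}=\int_0^\tau r^2\tanh''(rx_{r,1}+1)\,\frac{\partial x_{r,1}}{\partial z_1}\,dr<0.$$
The map $S_2$ is odd, and $\log S_2'(0)=b^2\tau^2/2$. Choose $b$ so that $\nabla S(z^\tau)=kI$ for a scalar $k$. For $\tau=0$, put $k=1$ and $\beta=0$.

**The second stage.** Let $\mathrm{Rot}(\theta)$ denote rotation through $\theta$. At the origin, the Jacobian solves $dJ/d\theta=2n_rn_r^\top J$ with $J(0)=I$. Direct substitution gives
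$$J(\theta)=e^\theta\,\mathrm{Rot}(\theta)\begin{pmatrix}1&2\theta\\0&1\end{pmatrix}.\tag{14}$$
Thus $\nabla F_{\tau,\Theta}(0)=\sigma kJ(\Theta)$. The matrix $e^{-\Theta}J(\Theta)$ has determinant $1$ and trace $2\cos\Theta+2\Theta\sin\Theta$. For $\Theta$ slightly above $\pi$, this trace is less than $-2$. There are then two distinct negative eigenvalues, so $\min_t\Delta(t,0)<0$.

**Condition (B2).** Now take $\Theta=\pi$ and write $F=F_{\tau,\pi}$. Put $c=(1-t)/t$ and $c_0=\sigma ke^\pi$. Then $\Delta=t^2P$, where $P(c,z)=\det(cI+\nabla F(z))$. Since $\nabla\Omega$ is even,
$$\nabla F(z)=-c_0\begin{pmatrix}1+\beta z_1&2\pi\\0&1\end{pmatrix}+O(\|z\|^2),$$
and hence
$$P(c,z)=(c-c_0)(c-c_0-c_0\beta z_1)+O(\|z\|^2).\tag{15}$$
Let $t_\circ=1/(1+c_0)$. These formulas prove (B2) when $\tau>0$. For all small $\tau\ge0$, they also show that $\Delta$ and its gradient vanish at $(t_\circ,0)$, and that $\Delta(t,0)>0$ for $t\ne t_\circ$.

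**Condition (B1).** Since $F_{\tau,\pi}\to F_{0,\pi}$, it suffices to prove positive definiteness at $\tau=0$. The mixed terms in (15) then vanish, and
$$P(c_0,z)=2\pi c_0\,\partial_1F_2(z)+O(\|z\|^4).$$
Let $\zeta_r=rA\langle n_r,x_r\rangle$ along the trajectory from $z$. Let $\omega(z)$ be the total signed angle through which the linearized flow turns $e_1$. It is continuous in $z$, and $\omega(0)=\pi$ by (14). The linearized field is $rA^2(1-\tanh^2\zeta_r)n_rn_r^\top$, so (12) gives
$$\omega(z)\le\pi-\int_0^1\frac{rA^2}2\tanh^2\zeta_r\,dr.$$
By (14),
$$\zeta_r=\frac{rAe^{\theta(r)}}{\sqrt2}\big(z_1+(2\theta(r)+1)z_2\big)+O(\|z\|^2).$$
These linear forms have no common nonzero root. Therefore $\omega(z)\le\pi-c'\|z\|^2$ near $0$, and
$$\partial_1F_2(z)=\|\partial_1F(z)\|\sin\omega(z)\ge c''\|z\|^2$$
for positive constants $c',c''$. Together with (15), this proves (B1).

**Condition (B3).** Since $F(0)=0$, another line meets $\ell_0$ only if $F(z)$ is a negative multiple of some $z\ne0$.

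For $\tau=0$, the trajectory itself solves $\dot x=rA^2(\tanh\zeta_r/\zeta_r)\,n_rn_r^\top x$. By (12), it turns through less than $\pi$ unless $\zeta_r\equiv0$, in which case it does not move. So (B3) holds at $\tau=0$.

Suppose that (B3) fails along a sequence $\tau\downarrow0$. The offending points $(t,z)$, with $z\ne0$, are bounded. By the case $\tau=0$, a subsequence converges to a point $(\bar t,0)$. We obtain a contradiction by showing that the maps $\Phi$ are injective on a fixed neighborhood of this point for small $\tau$.

If the point is regular for $\tau=0$, this follows from the inverse function theorem. Otherwise, use the coordinates $\Phi=(\varphi(w,\eta),\eta)$ from Lemma 3. On a fixed neighborhood, $\Delta$ is strictly convex with minimum zero. So $\partial_w\varphi$ is positive except at one point, and $\varphi$ is strictly increasing in $w$. ∎

### B.5 Proof of Proposition 2

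By Lemma 4, choose $\tau>0$ and $\Theta>\pi$ with $4A^2<16\pi+\epsilon$ such that $F_{\tau,\Theta}$ has a graze. By Lemma 2, so does $\sigma\,\Omega\circ S$.

Choose a partition $0=r_0<r_1=\tau<\dots<r_{J+1}=1$, and freeze $n_r$ at $n_{r_j}$ on $[r_j,r_{j+1})$ for $j\ge1$. For a sufficiently fine partition, the resulting map $F^\flat$ still has a graze.

On the $j$th interval, its field $m_j$ has the form (3) for the following group of planar atoms.

- For $j=0$, take the four atoms $(\pm1,\pm b)$, giving an atom $\nu$ weight proportional to $e^{\langle\nu,e_1\rangle}$.
- For $j\ge1$, take the two atoms $\pm An_{r_j}$ with equal weights.

The quadratic terms in (3) cancel within each group, because its atoms have equal norms. All atoms have norm at most $A$.

Fix $\iota>0$ with $4A^2+J^2\iota^2<16\pi+\epsilon$. Place group $j$ at height $j\iota$ in $\mathbb R^3$, multiply its weights by $\exp(-L\iota\sum_{i=1}^jr_i)$, and normalize. Taking the resulting atoms as the $\nu_k$ defines a mixture with $D^2<(16\pi+\epsilon)\sigma^2$ for every $L$. Let $F_L$ be its 1-RF map and $m^L$ its field (3).

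In $m^L(r,x+Le_3)$, the unnormalized weight of an atom in group $j$ depends on $L$ only through the factor
$$\exp\Big(L\iota\sum_{i=1}^j(r-r_i)\Big).$$
For $r\in(r_j,r_{j+1})$, the exponent has its unique maximum at group $j$. Hence, as $L\to\infty$,
$$m^L(r,x+Le_3)\to\big(m_j(r,x_1,x_2),\ j\iota\big).$$
By the convergence statement in Appendix B.2,
$$F_L(\cdot+Le_3)-\sigma Le_3\ \longrightarrow\ (F^\flat\times\sigma\,\mathrm{id})+\text{a constant vector}.$$
Lemma 2 shows that $F_L$ has a graze for large $L$. For $d>3$, append zero coordinates to the means and apply Lemma 2 again. ∎

### B.6 Proofs of Theorem 2 and Corollary 1

**Theorem 2(a).** We recall the rotation argument of Pham et al. (2026). The matrix $\nabla_xm(r,x)$ is $r$ times the covariance of a distribution of diameter $D/\sigma$. It is therefore symmetric and lies between $0$ and $rD^2I/(4\sigma^2)$. The difference of two solutions of (3) solves a linear equation whose matrix is an average of such matrices. By (12), it turns through at most $D^2/(16\sigma^2)<\pi$.

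Thus $F(z)-F(z')$ is never a negative multiple of $z-z'$ for $z\neq z'$, and every $H_t$ is injective. Formula (4) gives $v_t(H_t(z))=u(z)$. Every Euler trajectory follows its line and ends at $F(\widehat Y_0)\sim\rho_1$.

**Theorem 2(b).** Take the mixture from Proposition 2. By Appendix B.2, every sufficiently small perturbation of its weights and means also has a graze. Proposition 1 gives $U$ and $h_0$ for each of these mixtures. In any coupling of $X\sim\rho_1$ and $Y\sim\widehat\rho_1$, we have $\|X-Y\|\ge\operatorname{dist}(X,U^c)$ almost surely. The resulting lower bound is positive because $\rho_1$ has a positive density. ∎

**Corollary 1.** Fix a three-dimensional mixture $\rho$ from Theorem 2(b), together with its $U$ and $h_0$. Let $n=\lfloor d/3\rfloor$ and
$$\rho_1=\rho^{\otimes n}\otimes N(0,\sigma^2I_{d-3n}).$$
This is again a mixture. The field (3), the map $F$, the drift (4), and both Euler samplers act separately on the blocks.

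For 1-RF, each block has squared Wasserstein error $O(T^{-2})$, since its exact drift is Lipschitz and its $\gamma_{2,T}$ is bounded in $T$ (Bansal et al., 2024, Theorem 2 and Lemma 2). Summing over the blocks gives the upper bound.

For 2-RF with mesh at most $h_0$, none of the first $n$ output blocks lies in $U$. Therefore
$$W_2^2(\widehat\rho_1,\rho_1)\ge n\int\operatorname{dist}(x,U^c)^2\,d\rho(x),\qquad \mathrm{TV}(\widehat\rho_1,\rho_1)\ge1-(1-\rho(U))^n.$$
Since $n\ge d/5$, the claimed bounds follow. ∎
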